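\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
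\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Sharp Worst-Case Rates for Replacing the Third Adjoint State in Peng's Maximum Principle with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spille and Stannat expand the cost of a McKean--Vlasov control problem with common noise under spike variations. Their expansion contains a third adjoint state, which is defined on a probability space carrying two particles. We determine how accurately it can be reproduced from the conditional averages of finitely many one-particle Hamiltonians. Under their regularity assumption, and for an initial state with a moment of order greater than two, the worst-case mean error with $n$ additional Hamiltonians is of order $1/n$ in dimension one, $\sqrt{\log n}/n$ in dimension two, and $n^{-1/2-1/d}$ in dimension $d\ge3$. The upper bound holds along every admissible control. The lower bound allows any nonlinear use of the averages. It is attained by problems which depend on $n$ and have uniform constants, a finite control set and a unique optimal control.

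We also give a family of examples on which every necessary condition that excludes first-order descent by spike variations is equivalent to copositivity of a matrix.
\end{abstract}

\noindent\textit{Mathematics Subject Classification (2020) --- 93E20, 49K45, 49N80, 41A46, 47B06}

\noindent\textit{Keywords and phrases --- Peng maximum principle, common noise, third adjoint state, singular values, $n$-widths, optimal matching}

\tableofcontents

\section{Introduction}

We consider the problem of minimizing
\begin{equation}\label{eq:cost}
J(\alpha)=\E\left[\int_0^T f(t,X_t,\mu_t,\alpha_t)\dd t+g(X_T,\mu_T)\right]
\end{equation}
over the admissible controls, i.e.\ the progressively measurable processes $\alpha$ with values in a metric space $U$. The state takes values in $\R^d$ and solves
\begin{equation}\label{eq:state}
\mathrm dX_t=A(t,X_t,\mu_t,\alpha_t)\dd t+B(t,X_t,\mu_t,\alpha_t)\dd W^1_t+C(t,X_t,\mu_t,\alpha_t)\dd W^0_t,\qquad X_0=x_0.
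\end{equation}
Here $W^0,W^1$ are $d$-dimensional Brownian motions, $x_0,W^0,W^1$ are independent, and $\mu_t$ is the conditional law of $X_t$ given the common noise $W^0$. We ask how far the adjoint calculus for this problem can be carried out with one particle instead of two. Theorem \ref{thm:main} gives the answer.

For classical diffusions and non-convex $U$, Peng \cite{Peng} expressed the effect of a spike variation through two adjoint states. Buckdahn, Li and Ma \cite{BLM} showed that two adjoint states still suffice for McKean--Vlasov equations without common noise. In both cases the first variation of the cost is the average of a single Hamiltonian, evaluated along a single particle.

Spille and Stannat introduced a third adjoint state $\fP$ in \cite{SS1}. In \cite{SS2} they proved that a controlled common noise adds the term $\frac12\langle\fP_t,\delta C_t\,\delta\hat C_t^*\rangle$ to the first variation. Here $\delta C$ is the change in $C$ caused by the spike and $\delta\hat C$ is the change for a conditionally independent second particle. The process $\fP$ solves a backward SDE on a space that carries both particles. This is the work closest to ours. A similar kernel appears in the second derivative of the value function (cf.\ \cite{BGY,CD}).

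It would be a real simplification to dispose of the second particle. This is possible when $\fP_t$ is a finite sum of products $\lambda_j\,\pi_j\otimes\hat\pi_j$, because the new term is then a function of the conditional averages of $\delta C^*\pi_j$. The $\pi_j$ act as further adjoint states on the original space. In general, let $\cE_n$ be the smallest uniform error with which the first variation can be computed from $n+1$ conditional averages of one-particle Hamiltonians (Definition \ref{def:error}). The square integrability of $\fP$ established in \cite{SS2} yields an error of order $n^{-1/2}$. We know of no better upper bound and of no lower bound in the literature. We prove that, under Assumption \ref{ass}, the worst-case order of the mean of $\cE_n$ is
\begin{equation}\label{eq:rho}
\rho_d(n):=\begin{cases}
n^{-1},&d=1,\\
n^{-1}\sqrt{\log(n+1)},&d=2,\\
n^{-1/2-1/d},&d\ge3.
\end{cases}
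\end{equation}
The extremal problems depend on $n$ and have $A=B=0$. We also give one fixed problem, with coefficients smooth in $(x,\mu)$, for which $\cE_n\ge c/(n\log^4(n+1))$ for all $n$. Thus no finite reduction of this kind is exact in general.

For $d\ge3$, \eqref{eq:rho} is the classical rate for the singular values of a Lipschitz kernel on a cube \cite{BS}. The difficulty is that $\fP_t$ need not be a Lipschitz function of the two states. It contains the linearized flow, which depends on the control in a merely measurable way, and it is averaged over the future of the common noise. For $d\le2$ these two effects make the rate strictly worse than the classical one.

The rate $\rho_d(n)$ is $n^{-1/2}$ times the optimal matching rate, whose two-dimensional case is due to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. We borrow two methods from that subject. The first is the Fourier argument of Bobkov and Ledoux \cite{BL}. The second is the truncation argument of Ambrosio, Stra and Trevisan \cite{AST}, in the form of \cite[Section 7]{BL}, which we use with one more derivative. Comparing two inputs that carry the same information is the standard way to bound $n$-widths from below \cite{Pinkus}. The new steps are an estimate for the action of the linearized flow on orthonormal systems, and control problems in which the common noise flattens the spectrum of $\fP$.

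Section \ref{sec:prelim} fixes the assumptions and notation. Section \ref{sec:adjoint} recalls the adjoint equations and defines $\cE_n$. Section \ref{sec:upper} bounds the singular values of $\fP$, and Section \ref{sec:lower} constructs the extremal problems. The main theorem follows in Section \ref{sec:main}. Section \ref{sec:example} turns from the expansion to the maximum principle itself and shows an obstruction to sharpening it. Appendices \ref{app:kernel} and \ref{app:signs} contain the analytic lemmas.

\section{Preliminaries}\label{sec:prelim}

We use the product setting of \cite{SS2}. The space $(\Omega^0,\P^0)$ carries $W^0$, the space $(\Omega^1,\P^1)$ carries $(x_0,W^1)$, and $(\cF^0_t)$, $(\cF^1_t)$ are the augmented filtrations they generate. Their completed product is $(\Omega,(\cF_t),\P)$. We write $\E^0,\E^1$ for integration over the factors, so $\E^1$ is the conditional average given the common noise. A hat or a tilde means that $\omega^1$ is replaced by an independent copy while $\omega^0$ is kept. The operators $\hat\E,\tilde\E$ integrate over these copies. For $t>0$, the $\sigma$-algebra $\cF^1_t$ is atomless and its $L^2$-space is separable.

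Derivatives in $\mu$ are Lions derivatives \cite{CD}, and $y$ denotes the additional variable of $\varphi_\mu(x,\mu)(y)$. For scalar $\varphi$, the row index of the matrix $\varphi_{x\mu}$ refers to $x$.

\begin{assumption}\label{ass}
The coefficients are measurable, and there are $K\ge1$ and $\nu>2$ such that:
\begin{enumerate}[(i)]
\item For $\varphi\in\{A,B,C,f,g\}$ and all $(t,u)$, the derivatives $\varphi_x,\varphi_\mu,\varphi_{xx},\varphi_{x\mu},\varphi_{y\mu},\varphi_{\mu\mu}$ exist, with $\varphi_{x\mu}$ existing in either order. These functions and $\varphi$ are bounded by $K$. They are $K$-Lipschitz in the space variables and, for the $2$-Wasserstein distance, in $\mu$.
\item $\E|x_0|^\nu\le K$.
\end{enumerate}
\end{assumption}

Part (i) is Assumption 2.4 of \cite{SS2}. Part (ii) slightly strengthens the square integrability required there.

Let $\bL=L^2(\Omega^1;\R^d)$, with scalar product $(\cdot,\cdot)$. We write $\|\cdot\|$ for $L^2(\Omega^1)$-norms. A square integrable matrix kernel $k(\omega^1,\hat\omega^1)$ is identified with the Hilbert--Schmidt operator $\xi\mapsto\hat\E[k\hat\xi]$ on $\bL$. Its singular values are $s_1(k)\ge s_2(k)\ge\dots$, and its Ky Fan norms are
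\begin{equation}\label{eq:kyfan}
\|k\|_{(n)}:=\sum_{j=1}^ns_j(k)=\sup\sum_{i=1}^n(\xi_i,k\eta_i),
\end{equation}
where the supremum runs over pairs of orthonormal systems \cite{Simon}. This norm is at most the trace norm, and at most $\sqrt n$ times the Hilbert--Schmidt norm. Composition with a bounded operator multiplies each singular value by at most its operator norm. Hence
\begin{equation}\label{eq:bessel}
\Big|\sum_{i=1}^n(\xi_i,k\eta_i)\Big|\le4\|k\|_{(n)}
\quad\text{if}\quad
\Big\|\sum_iv_i\xi_i\Big\|,\ \Big\|\sum_iv_i\eta_i\Big\|\le2|v|\ \text{ for all }v\in\R^n.
\end{equation}

A star denotes the transpose or the adjoint, $|\cdot|$ is the Euclidean or Frobenius norm, $x\otimes y=xy^*$, and $e_1$ is the first unit vector. The columns of $B$ and $C$ are $B^k$ and $C^k$. In Sections \ref{sec:adjoint} and \ref{sec:upper}, the constants hidden in $\lesssim$ depend only on $d,K,T,\nu$. In Section \ref{sec:lower} they depend only on $d$.

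\section{The Adjoint Equations}\label{sec:adjoint}

Fix an admissible control $\alpha$ with state $X$. Let $H=\langle A,p\rangle+\langle B,q\rangle+\langle C,r\rangle+f$ and $\theta_t=(t,X_t,\mu_t,\alpha_t,p_t,q_t,r_t)$. Coefficients without an argument are evaluated at $\theta_t$. The first two adjoint equations are
\begin{align}
-\mathrm dp_t={}&\big(H_x+\tilde\E[H_\mu(\tilde\theta_t)(X_t)]\big)\dd t-q_t\dd W^1_t-r_t\dd W^0_t,\label{eq:p}\\
-\mathrm dP_t={}&\Big(A_x^*P_t+P_tA_x+H_{xx}+\tilde\E[H_{y\mu}(\tilde\theta_t)(X_t)]
+\sum_k\big(B_x^{k*}P_tB_x^k+B_x^{k*}Q_t^k+Q_t^kB_x^k\big)\notag\\
&+\sum_k\big(C_x^{k*}P_tC_x^k+C_x^{k*}R_t^k+R_t^kC_x^k\big)\Big)\dd t-Q_t\dd W^1_t-R_t\dd W^0_t,\label{eq:P}
\end{align}
with $p_T=g_x+\tilde\E[g_\mu(\tilde X_T,\mu_T)(X_T)]$ and $P_T=g_{xx}+\tilde\E[g_{y\mu}(\tilde X_T,\mu_T)(X_T)]$.

We write the third equation in operator form. For $D\in\{A,B^k,C^k\}$ and fixed $(t,\omega^0)$, define a bounded operator on $\bL$ by
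\[
\mathsf D_t\xi=D_x(\theta_t)\xi+\hat\E\big[D_\mu(\theta_t)(\hat X_t)\hat\xi\big].
\]
For $y\in\R^d$ set
\begin{align*}
S_t(y)={}&\tfrac12\tilde\E[H_{\mu\mu}(\tilde\theta_t)(X_t,y)]+H_{x\mu}(y)+P_tA_\mu(y)+\sum_k\big(Q^k_tB^k_\mu(y)+R^k_tC^k_\mu(y)\big)\\
&+\sum_k\sum_{D=B^k,C^k}\Big(D_x^*P_tD_\mu(y)+\tfrac12\tilde\E\big[D^*_\mu(\tilde\theta_t)(X_t)\tilde P_tD_\mu(\tilde\theta_t)(y)\big]\Big),\\
S^g(y)={}&\tfrac12\tilde\E[g_{\mu\mu}(\tilde X_T,\mu_T)(X_T,y)]+g_{x\mu}(X_T,\mu_T)(y).
\end{align*}
Let $F_t$ and $G$ be the operators with kernels $S_t(\hat X_t)$ and $S^g(\hat X_T)$. Equation (4.4) of \cite{SS2} then reads
\begin{equation}\label{eq:third}
\begin{aligned}
-\mathrm d\fP_t={}&\Big(\mathsf A_t^*\fP_t+\fP_t\mathsf A_t+F_t+F_t^*
+\sum_k\big(\mathsf C_t^{k*}\fP_t\mathsf C_t^k+\mathsf C_t^{k*}\fR_t^k+\fR_t^k\mathsf C_t^k\big)\\
&+\sum_k\big(\mathsf B_t^{k*}\fQ_t^{(1),k}+\fQ_t^{(2),k}\mathsf B_t^k\big)\Big)\dd t
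-\fQ^{(1)}_t\dd W^1_t-\fQ^{(2)}_t\dd\hat W^1_t-\fR_t\dd W^0_t,\\
\fP_T={}&G+G^*.
\end{aligned}
\end{equation}
This is an equation between kernels, in which products are compositions of operators. The three equations have unique square integrable solutions, and $\fP_t$ is self-adjoint \cite[Section 4 and Appendix B]{SS2}. We need a little more integrability of the source term.

\begin{lemma}\label{lem:L}
Under Assumption \ref{ass}, the supremum norm and the Lipschitz constant of $S^g$ are $\lesssim1$. Those of $S_t$ are bounded by a process $L_t$ with $\E[(\int_0^TL_t^2\dd t)^2]\lesssim1$.
\end{lemma}

\begin{proof}
The statement on $S^g$ is immediate. For $L_t$ we can take a constant multiple of $\Xi_t+\E^1[\Xi_t]$, where $\Xi=1+|p|+|q|+|r|+|P|+|Q|+|R|$. By Jensen's inequality it suffices to bound $\E[(\int_0^T\Xi_t^2\dd t)^2]$.

Let $\zeta_t=\E^1[|p_t|^2+|q_t|^2+|r_t|^2]$. The driver of \eqref{eq:p} is $\lesssim1+|p_t|+|q_t|+|r_t|+\sqrt{\zeta_t}$, and $p_T$ is bounded. Apply It\^o's formula to $e^{\kappa s}|p_s|^2$ on $[t,T]$ and condition on $\cF^0_t$. For large $\kappa$, Young's inequality gives $\E[\int_t^T\zeta_s\dd s\mid\cF^0_t]\lesssim1$. Since $\zeta$ is $(\cF^0_t)$-adapted,
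\[
\E\Big[\Big(\int_0^T\zeta_t\dd t\Big)^2\Big]=2\,\E\int_0^T\zeta_t\,\E\Big[\int_t^T\zeta_s\dd s\,\Big|\,\cF^0_t\Big]\dd t\lesssim1.
\]
The solution $(Y,Z)$ of a standard Lipschitz BSDE with terminal value $\xi$ and driver $\phi$ satisfies
\[
\E\Big[\sup_t|Y_t|^4+\Big(\int_0^T|Z_t|^2\dd t\Big)^2\Big]\lesssim\E\Big[|\xi|^4+\Big(\int_0^T|\phi(t,0,0)|^2\dd t\Big)^2\Big],
\]
see \cite[Section 5]{EPQ}. We apply this first to \eqref{eq:p}, regarding the $\tilde\E$-term as given, and then to \eqref{eq:P}.
\end{proof}

\subsection{The First Variation and the Reduction Error}

Let $\delta\varphi^u_t$ be the change in $\varphi(\theta_t)$ when $\alpha_t$ is replaced by $u$, and put
\[
\cH_t(u)=\delta H^u_t+\tfrac12\big\langle P_t,\delta B^u_t(\delta B^u_t)^*+\delta C^u_t(\delta C^u_t)^*\big\rangle.
\]
Let $\cB_t$ be the set of $\cF^1_t$-measurable maps $b:\Omega^1\to U$. For almost every $(t,\omega^0)$, the \emph{first variation} in the direction $b\in\cB_t$ is
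\begin{equation}\label{eq:V}
V_t(b)=\E^1[\cH_t(b)]+\frac12\sum_{k=1}^d\big(\delta C^{b,k}_t,\fP_t\,\delta C^{b,k}_t\big).
\end{equation}
Suppose that $\alpha$ is optimal and that $\alpha^\epsilon$ is obtained by switching to a control $\beta$ on a time set $E_\epsilon$ of measure $\epsilon$. Proposition 6.1 of \cite{SS2} states that
\begin{equation}\label{eq:expansion}
J(\alpha^\epsilon)-J(\alpha)=\E^0\int_{E_\epsilon}V_t(\beta_t)\dd t+o(\epsilon).
\end{equation}
The maximum principle \cite[Theorem 6.2]{SS2} states that $V_t(u)\ge0$ almost everywhere, for each constant $u\in U$.

\begin{definition}\label{def:error}
Fix $(t,\omega^0)$. A one-particle Hamiltonian is a map $h:\Omega^1\times U\to\R$ which is measurable for the product of $\cF^1_t$ and the Borel $\sigma$-algebra, and is dominated by an integrable function of $\omega^1$. The reduction error is
\[
\cE_n(t)=\inf_{h_0,\dots,h_n,\Phi}\ \sup_{b\in\cB_t}\big|V_t(b)-\Phi\big(\E^1[h_0(b)],\dots,\E^1[h_n(b)]\big)\big|,
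\]
where the $h_j$ are one-particle Hamiltonians and $\Phi:\R^{n+1}\to\R$ is arbitrary.
\end{definition}

\begin{remark}
\begin{enumerate}[(i)]
\item If $C$ does not depend on the control, then $h_0=\cH_t$ gives $\cE_0=0$.
\item The $h_j$ and $\Phi$ may depend on $t$, on $\omega^0$ and on the whole problem. A lower bound therefore applies whatever equations are used to produce them.
\item The expectation of $\cE_n(t)$ is understood as an outer expectation. We will bound $\cE_n(t)$ by a measurable quantity.
\end{enumerate}
\end{remark}

\section{The Duality Relation and the Singular Values}\label{sec:upper}

Let Assumption \ref{ass} hold and fix $t\in(0,T]$. For a bounded $\cF_t$-measurable $\xi$, let $Y^\xi$ solve
\[
\mathrm dY_s=\mathsf A_sY_s\dd s+\sum_k\mathsf B^k_sY_s\dd W^{1,k}_s+\sum_k\mathsf C^k_sY_s\dd W^{0,k}_s,\qquad Y_t=\xi.
\]
The coefficients are bounded, so $\sup_s|Y^\xi_s|$ has moments of all orders.

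\begin{lemma}\label{lem:duality}
For bounded $\cF_t$-measurable $\xi$ and $\eta$,
\[
\E^0(\xi,\fP_t\eta)=\E^0\Big[\big(Y^\xi_T,(G+G^*)Y^\eta_T\big)+\int_t^T\big(Y^\xi_s,(F_s+F_s^*)Y^\eta_s\big)\dd s\Big].
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $(Y^\xi_s)^*\fP_s\hat Y^\eta_s$, noting that $\hat Y^\eta$ is driven by $\hat W^1$ and $W^0$. The stochastic integrals are martingales by the moment bounds. Now integrate over both particles. The drifts of the outer factors produce $\mathsf A^*\fP+\fP\mathsf A$, and their mutual covariation produces $\sum_k\mathsf C^{k*}\fP\mathsf C^k$. Their covariations with $\fP$ produce the terms in the driver of \eqref{eq:third} that contain $\fQ^{(1)},\fQ^{(2)}$ or $\fR$. All of these cancel against the drift of $\fP$, which leaves $-(F+F^*)$.
\end{proof}

For fixed $\omega^0$, the map $\xi\mapsto Y^\xi_s$ need not be bounded on $\bL$. On the span of an orthonormal system it becomes bounded after division by a weight whose moments do not depend on the size of the system.

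\begin{lemma}\label{lem:weight}
Let $\xi_1,\dots,\xi_n$ be bounded, $\cF_t$-measurable, and orthonormal in $\bL$ for almost every $\omega^0$. There is a process $a_s\ge1$ such that
\[
\Big\|\sum_iv_iY^{\xi_i}_s/a_s\Big\|\le2|v|\quad(v\in\R^n),\qquad\E\Big[\sup_{t\le s\le T}a_s^l\Big]\le c_l\quad(l\ge2),
\]
where $c_l$ depends only on $l,d,K,T$.
\end{lemma}

\begin{proof}
As in \cite{BLPR}, we separate the local part of the flow. Let $M$ be the matrix solution of
\[
\mathrm dM_s=A_xM_s\dd s+\sum_kB^k_xM_s\dd W^{1,k}_s+\sum_kC^k_xM_s\dd W^{0,k}_s,\qquad M_t=\mathrm{Id}.
\]
All moments of $\sup_s|M_s|$ are bounded. The process $Z^i=Y^{\xi_i}-M\xi_i$ starts at zero, and its drift and diffusion coefficients are
\[
\mathsf D_sZ^i_s+\hat\E\big[D_\mu(\theta_s)(\hat X_s)\hat M_s\hat\xi_i\big],\qquad D\in\{A,B^k,C^k\}.
\]
Bessel's inequality, applied to the rows of $D_\mu(\theta_s)(\hat X_s)\hat M_s$ as functions of $\hat\omega^1$, gives
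\[
\sum_i\big|\hat\E\big[D_\mu(\theta_s)(\hat X_s)\hat M_s\hat\xi_i\big]\big|^2\lesssim\E^1|M_s|^2.
\]
So the coefficients of the $\R^{d\times n}$-valued process $Z=(Z^1,\dots,Z^n)$ have Frobenius norm $\lesssim|Z_s|+\E^1|Z_s|+(\E^1|M_s|^2)^{1/2}$. The constants in the Burkholder--Davis--Gundy inequality for this norm do not depend on $n$. Jensen's and Gronwall's inequalities therefore bound all moments of $\sup_s|Z_s|$ uniformly. Take $a=1+|M|+|Z|$ and use $|\sum_iv_iY^{\xi_i}|\le|M||\sum_iv_i\xi_i|+|Z||v|$.
\end{proof}

\begin{proposition}\label{prop:upper}
Under Assumption \ref{ass}, for every admissible control, $t\in(0,T]$ and $n\ge1$,
\[
\E^0\|\fP_t\|_{(n)}\lesssim n\rho_d(n),\qquad\text{and hence}\qquad\E^0[s_n(\fP_t)]\lesssim\rho_d(n).
\]
\end{proposition}

\begin{proof}
Take systems $(\xi_i)$ and $(\eta_i)$ as in Lemma \ref{lem:weight}, with weights $a$ and $a'$. Put $\varrho=(2+\nu)/4$, so that $1<\varrho<\nu/2$. By \eqref{eq:bessel} and Lemma \ref{lem:kernel}, for almost every $(s,\omega^0)$,
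\[
\Big|\sum_i\big(Y^{\xi_i}_s,F_sY^{\eta_i}_s\big)\Big|
\le4\big\|a_sS_s(\hat X_s)\hat a'_s\big\|_{(n)}
\lesssim n\rho_d(n)\,\|a_sL_s\|\,\big\|(1+|X_s|)^\varrho a'_s\big\|.
\]
Lemmas \ref{lem:L} and \ref{lem:weight} give
\[
\E\int_t^Ta_s^2L_s^2\dd s\le\Big(\E\sup_sa_s^4\Big)^{1/2}\Big(\E\Big[\Big(\int_0^TL_s^2\dd s\Big)^2\Big]\Big)^{1/2}\lesssim1.
\]
The coefficients of \eqref{eq:state} are bounded, so $\E|X_s|^\nu\lesssim1$. Since $2\varrho<\nu$, H\"older's inequality gives $\E[(1+|X_s|)^{2\varrho}(a'_s)^2]\lesssim1$. The term with $G$ is estimated in the same way, and for $F^*$ and $G^*$ we exchange the two systems. Lemma \ref{lem:duality} and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{eq:systems}
\E^0\sum_{i=1}^n(\xi_i,\fP_t\eta_i)\lesssim n\rho_d(n).
\end{equation}
For $k=\fP_t$, the supremum in \eqref{eq:kyfan} can be restricted to a fixed countable dense family of pairs of bounded $\cF^1_t$-measurable orthonormal systems. The best of finitely many such pairs can be selected in an $\cF^0_t$-measurable way, and \eqref{eq:systems} applies to this selection. Monotone convergence completes the proof.
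\end{proof}

\section{The Extremal Control Problems}\label{sec:lower}

In this section $T=3$ and $A=B=0$. Uniqueness of controls is meant up to $\mathrm dt\otimes\P$-null sets. Let $w_1,w_2,\dots$ be the Rademacher functions of the interval $(1,2]$, extended by zero. Thus $|w_i|\le1$ and $\int w_iw_j\dd t=\mathbf 1_{i=j}$. We write $\fp$ for the $(1,1)$-entry of $\fP_t$, viewed as an operator on scalar functions.

We will use the following fact.
\begin{equation}\label{eq:vertex}
\begin{gathered}
\text{A subspace of $\R^N$ of codimension at most $N/2$ contains}\\
\text{some $v\in[-1,1]^N$ with at least $N/2$ entries equal to $\pm1$.}
\end{gathered}
\end{equation}
Indeed, take an extreme point of the intersection of the subspace with the cube. If more than $N/2$ of its entries were in $(-1,1)$, a nonzero vector of the subspace supported on these entries would contradict extremality.

The next lemma produces two spikes which the given averages cannot distinguish.

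\begin{lemma}\label{lem:spikes}
Fix $t>0$ and $\omega^0$. Let $b^+,b^-\in\cB_t$ satisfy $\cH_t(b^+)=\cH_t(b^-)$ and $\delta C^{b^\pm}_t=\pm e_1\otimes e_1$. For distinct points $y_1,\dots,y_N$ put $\eta_v=\sum_iv_i\mathbf 1_{\{x_0=y_i\}}$. Suppose that every subspace of $\R^N$ of codimension at most $n+1$ contains some $v\in[-1,1]^N$ with $\E^1|\fp\eta_v|\ge\gamma$. Then $\cE_n(t)\ge\gamma/4$.
\end{lemma}

\begin{proof}
Let $h_0,\dots,h_n$ be given and put $\bar h_j=\frac12(h_j(b^+)-h_j(b^-))$. For an $\cF^1_t$-measurable sign $\sigma$, let $b^\sigma$ equal $b^\pm$ on $\{\sigma=\pm1\}$. Up to additive constants independent of $\sigma$,
\[
\E^1[h_j(b^\sigma)]=\E^1[\bar h_j\sigma],\qquad V_t(b^\sigma)=\tfrac12(\sigma,\fp\sigma).
\]
Choose $v$ as in the hypothesis with $\E^1[\bar h_j\eta_v]=0$ for all $j$. Set $z^\pm=\frac12(\operatorname{sign}(\fp\eta_v)\pm\eta_v)$. Then $|z^\pm|\le1$ and $\E^1[\bar h_jz^+]=\E^1[\bar h_jz^-]$. Since $\fp$ is self-adjoint,
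\[
(z^+,\fp z^+)-(z^-,\fp z^-)=\E^1|\fp\eta_v|\ge\gamma.
\]
By Lyapunov's convexity theorem, a $[-1,1]$-valued function on an atomless space can be replaced by a sign without changing its integrals against finitely many integrable functions. Apply this to $z^\pm$, using $\bar h_0,\dots,\bar h_n$ and the first $l$ elements of an orthonormal basis of $L^2(\cF^1_t)$. The resulting signs $\sigma^\pm_l$ converge weakly to $z^\pm$. As $\fp$ is compact,
\[
\lim_{l\to\infty}\big(V_t(b^{\sigma^+_l})-V_t(b^{\sigma^-_l})\big)\ge\gamma/2.
\]
For each $l$, the two directions have the same $n+1$ averages, so any $\Phi$ assigns them the same value. Its uniform error is therefore at least $\gamma/4$.
\end{proof}

\subsection{Smooth Coefficients and Dimension One}

Let $d=1$ and let $I$ be $\{1,\dots,N\}$ or $\mathbb N$. Put $y_i=1/i$ and $x_0=y_\iota$, where $\P(\iota=i)=m_i>0$ for $i\in I$. For $u=(\sigma,i)\in U=\{-1,0,1\}\times I$ define
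\begin{equation}\label{eq:ex1}
C=\sigma+w_i(t)\sin(x-y_i),\qquad f=\sigma^2+\sin^2(x-y_i),\qquad g=\frac12\Big(\int\sin y\,(\mu-\mu_0)(\mathrm dy)\Big)^2.
\end{equation}
The derivatives of each order in $(x,\mu)$ are bounded independently of $I$ and $(m_i)$.

\begin{proposition}\label{prop:one}
Problem \eqref{eq:ex1} has the unique optimal control $\alpha_t=(0,\iota)$. If $N=2(n+2)$ and $\{1,\dots,N\}\subset I$, then $\cE_n(t)\gtrsim N\min_{i\le N}m_i^2$ for $t\in(0,1]$.
\end{proposition}

\begin{proof}
The cost is nonnegative and vanishes at $\alpha$. If a control has cost zero, then $C=0$ along its trajectory. So $X\equiv x_0$, and $f=0$ forces the control to be $(0,\iota)$.

Along $\alpha$ we have $f_x=0$ and $g_\mu=0$, hence $p=q=r=0$. Moreover, $F=0$ and $\mathsf C_t$ is multiplication by $w_\iota(t)$. Thus \eqref{eq:third} is solved, with vanishing martingale parts, by $\cos x_0\cos\hat x_0\exp(\int_t^3w_\iota w_{\hat\iota}\dd s)$. For $t\le1$ this is
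\[
\fP_t=\cos x_0\,\cos\hat x_0\,\big(1+(e-1)\mathbf 1_{\{\iota=\hat\iota\}}\big).
\]
The directions $b^\pm=(\pm1,\iota)$ have $\delta C=\pm1$ and $\cH_t(b^\pm)=1+P_t/2$. Given a subspace of codimension at most $n+1$, add the constraint $\sum_im_iv_i\cos y_i=0$ and choose $v$ by \eqref{eq:vertex}. Then
\[
\E^1|\fp\eta_v|=(e-1)\sum_{i\le N}m_i^2|v_i|\cos^2y_i\gtrsim N\min_{i\le N}m_i^2,
\]
and Lemma \ref{lem:spikes} applies.
\end{proof}

\subsection{Dimension at Least Three}

\begin{proposition}\label{prop:three}
Let $d\ge3$ and $n\ge1$. There is a time-homogeneous problem with $U=\{-1,0,1\}$ which satisfies Assumption \ref{ass} with $\nu=4$ and $K\lesssim1$, has the unique optimal control $\alpha\equiv0$, and has $\cE_n(t)\gtrsim n^{-1/2-1/d}$ for $t\in(0,1]$.
\end{proposition}

\begin{proof}
Put $N=2(n+1)$ and $m=\lceil(401N)^{1/d}\rceil\ge2$. Let $x_0$ be uniform on a set $\mathcal Y$ of distinct points $y_1,\dots,y_{401N}$ of $m^{-1}\Z^d\cap[0,1)^d$. Fix a smooth $\chi:\R^d\to[0,1]$ which equals one near the origin and vanishes for $|x|\ge1/3$. Set $\phi_i(x)=\langle x-y_i,e_1\rangle\chi(m(x-y_i))$. With the sign vectors $\tau^j$ of Lemma \ref{lem:matrix}, define
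\[
\Gamma(x,y)=\frac1m\sum_{j=1}^{400N}\sum_{i=1}^N\tau^j_i\phi_{N+j}(x)\phi_i(y)
\]
and
\[
C=u\,e_1\otimes e_1,\qquad f=u^2,\qquad g(\mu)=\iint\Gamma(x,y)\,\mu(\mathrm dx)\mu(\mathrm dy).
\]
The summands of $\Gamma$ have disjoint supports, so its derivatives of order $l\le3$ are $\lesssim m^{l-3}\le1$. This gives Assumption \ref{ass}.

We have $|\Gamma(x,y)|\le m^{-1}\operatorname{dist}(x,\mathcal Y)\operatorname{dist}(y,\mathcal Y)$. Hence, for every control $\beta$,
\[
\E|g(\mu_T)|\le\frac1m\E|X_T-x_0|^2\le\frac12\E\int_0^T\beta_t^2\dd t.
\]
Thus $J(\beta)\ge\frac12\E\int_0^T\beta_t^2\dd t$, and $\alpha\equiv0$ is the unique optimal control.

All $\phi_i$ vanish on $\mathcal Y$, so $g_\mu(\mu_0)\equiv0$ and the first two adjoint states vanish. The third is $\fP_t=g_{\mu\mu}(x_0,\hat x_0)$. In particular, $\fp=\tau^j_i/m$ on $\{x_0=y_{N+j},\,\hat x_0=y_i\}$. For $v$ as in \eqref{eq:vertex}, Lemma \ref{lem:matrix} gives
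\[
\E^1|\fp\eta_v|\ge\frac1{m(401N)^2}\sum_{j=1}^{400N}|\langle\tau^j,v\rangle|\gtrsim\frac1{m\sqrt N}.
\]
Apply Lemma \ref{lem:spikes} with $b^\pm=\pm1$.
\end{proof}

\subsection{Dimension Two}

Both constructions above give only $1/n$ in dimension two. To gain the logarithm, we correlate the source term $F$ with the linearized flow. The population has three groups. At the \emph{sites}, the common noise multiplies small displacements by independent factors. The \emph{recorders} store the signs of the corresponding noises in the conditional law. The \emph{readers} then evaluate the displacements against a test function adapted to these signs.

\begin{proposition}\label{prop:two}
Let $d=2$ and $n\ge1$. There is a problem with finite $U$ which satisfies Assumption \ref{ass} with $\nu=4$ and $K\lesssim1$, has a unique optimal control, and has $\cE_n(t)\gtrsim\sqrt{\log(n+1)}/n$ for $t\in(0,1]$.
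\end{proposition}

\begin{proof}
In this proof, coordinates of points are written as superscripts.

\emph{Step 1: The problem.} Let $m=\lceil\sqrt{2(n+1)}\rceil$ and $N=m^2$. Take the points $y_i$, the functions $\psi_\tau$ and the number $\vartheta$ from Lemma \ref{lem:matching}, and number the points from $1$ to $N$. Let $\mathcal Y$ consist of the following distinct points:
\begin{itemize}
\item the sites $y_1,\dots,y_N\in[0,1)^2$;
\item one reader $y'_\ell\in[0,1)^2$ for each $\ell\in\{\pm1\}^N$;
\item the recorders $(o_i,0)$ with $o_i\in(2,3)$, for $i=1,\dots,N$.
\end{itemize}
The law $\mu_0$ of $x_0$ gives mass $1/3$ to each group and is uniform within each group.

Fix smooth functions $\chi,\zeta:\R\to[0,1]$ with bounded derivatives. We require that $\chi=1$ on $(-\infty,1]$, that $\chi=0$ on $[2,\infty)$, and that $\zeta(s)=0$ exactly when $s\ge0$. Fix a smooth compactly supported probability density $\kappa$ on $\R^2$, and set
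\[
\Psi_\tau(z,y)=z\,\chi(y^1)\int\psi_\tau(y+zv)\kappa(v)\dd v,\qquad |z|\le1,\ y\in\R^2.
\]
The derivatives of $\Psi_\tau$ up to order three are $\lesssim1$. Indeed, third derivatives of $\psi_\tau$ occur only in terms of the form
\[
z\int\partial_i\partial_j\partial_k\psi_\tau(y+zv)\,\pi(v)\kappa(v)\dd v=-\int\partial_j\partial_k\psi_\tau(y+zv)\,\partial_i(\pi\kappa)(v)\dd v,
\]
with a monomial $\pi$ of degree at most three. Also, $\Psi_\tau(z,\cdot)$ has Lipschitz constant $\lesssim|z|$.

Let $U=\{-1,0,1\}\times\mathcal Y\times\{\pm1\}^N$. For $u=(\sigma,a,\tau)$ write $z=\sin(x^1-a^1)$. Put $w_a=w_i$ if $a$ is the site $y_i$, and $w_a=0$ otherwise. Choose smooth $\chi_i:\R\to[0,1]$ with disjoint supports in $(2,3)$ and with $\chi_i=1$ near $o_i$. The second column of $C$ is zero, and the first is
\[
\Big(\sigma+w_a(t)z,\ \ \lambda'\sum_iw_i(t)\chi_i(x^1)\Big)^*.
\]
The costs are $g=0$ and $f=\sigma^2+z^2+\lambda f_1+\lambda'f_2$, where
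\begin{align*}
f_1&=\mathbf 1_{t>2}\sum_\ell\mathbf 1_{a=y'_\ell}\int\Psi_{\ell\tau}(z,y)\,(\mu-\mu_0)(\mathrm dy),\\
f_2&=\chi(a^1)\sin^2(x^2-a^2)+\mathbf 1_{t\le2}\mathbf 1_{\tau\ne\tau^+}+\mathbf 1_{t>2}\sum_i\int\chi_i(y^1)\zeta(\tau_iy^2)\,\mu(\mathrm dy).
\end{align*}
Here $\ell\tau$ is the entrywise product and $\tau^+=(1,\dots,1)$. The absolute constant $\lambda\in(0,1]$ is fixed in Step 2. We choose $\lambda'\in(0,1]$, depending on $N$, so small that Assumption \ref{ass} holds with $K\lesssim1$.

\emph{Step 2: The optimal control.} Take any control $\beta_t=(\sigma_t,a_t,\tau_t)$. Put $z_t=\sin(X^1_t-a^1_t)$ and $\mathcal I=\E\int_0^3(\sigma_t^2+z_t^2)\dd t$. It\^o's isometry gives $\E|X^1_t-x_0^1|^2\le2\mathcal I$. On $\{x_0^1<1\}$, the volatility of the second coordinate vanishes unless $X^1_t>2$, so its absolute value is at most $|X^1_t-x_0^1|$. Hence
\[
D_t:=|X^1_t-x_0^1|+\mathbf 1_{\{x_0^1<1\}}|X^2_t-x_0^2|\qquad\text{satisfies}\qquad\E|D_t|^2\le16\,\mathcal I.
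\]
Since $\Psi_\tau(z,\cdot)$ vanishes on the vertical line through each recorder, all three groups satisfy $|\Psi_\tau(z,X_t)-\Psi_\tau(z,x_0)|\lesssim|z|D_t$. It follows that $|f_1|\lesssim|z_t|\,\E^1[D_t]$ along the trajectory, and so $\E\int_0^3|f_1|\dd t\lesssim\mathcal I$. For a small absolute $\lambda$ we obtain
\[
J(\beta)\ge\tfrac12\mathcal I+\lambda'\,\E\int_0^3f_2\dd t\ge0.
\]
Moreover, $J(\beta)=0$ if and only if $\mathcal I=0$ and $f_2=0$ almost everywhere.

If $\mathcal I=0$, the sites and readers stay at rest, and the recorders move only vertically. For $t\ge2$, recorder $i$ is at $(o_i,\lambda'\gamma_i)$, where the $\gamma_i=\int_1^2w_i\dd W^{0,1}$ are independent standard Gaussians. Put $\bar\tau=(\operatorname{sign}\gamma_i)_i$. The conditions $z_t=0$ and $f_2=0$ now say precisely that $a_t=x_0$, that $\tau_t=\tau^+$ for $t\le2$, and that $\tau_t=\bar\tau$ for $t>2$. With $\sigma_t=0$, this defines an admissible control $\alpha$ of cost zero. It is the unique optimal control.

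\emph{Step 3: The adjoint states.} Along $\alpha$ we have $z=0$, and $\mu_t$ agrees with $\mu_0$ on $\{y^1\le2\}$. Hence the first derivatives of $f_1$ in $x$ and $\mu$ vanish. The same holds for the other terms of $f$, when the Lions derivative is evaluated on the support of $\mu_t$. So $p=q=r=0$.

Since $C_\mu=0$ and $f$ is affine in $\mu$, we have $S_t=f_{x\mu}(\theta_t)$. This vanishes unless $x_0$ is a reader. For $x_0=y'_\ell$ and a site $y_i$,
\[
S_t(y_i)=\lambda\mathbf 1_{t>2}\;e_1\otimes\nabla\psi_{\ell\bar\tau}(y_i).
\]
The operator $\mathsf C^1_t$ is multiplication by $w_{x_0}(t)\,e_1\otimes e_1$, and $\mathsf C^2_t=0$. Thus \eqref{eq:third} decouples over the pairs of initial points. On $\{x_0=y'_\ell,\,\hat x_0=y_i\}$ its $(1,1)$-entry reduces to
\[
-\mathrm d\fp_t=\big(w_i(t)\mathfrak r_t+\lambda\mathbf 1_{t>2}\,\partial_1\psi_{\ell\bar\tau}(y_i)\big)\dd t-\mathfrak r_t\dd W^{0,1}_t,\qquad\fp_3=0.
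\]
We have $\E^0[e^{\gamma_i-1/2}\mid\bar\tau]=1+c_0\bar\tau_i$ with $c_0=\P^0(|\gamma_i|\le1)$, and $\ell\bar\tau$ is uniformly distributed. Girsanov's theorem and Lemma \ref{lem:matching} therefore give, for $t\le1$,
\[
\fp_t=\lambda\,\E^0\big[e^{\gamma_i-1/2}\,\partial_1\psi_{\ell\bar\tau}(y_i)\big]=\lambda c_0\vartheta\,\ell_i.
\]

\emph{Step 4: Conclusion.} For $t\le1$, the directions $b^\pm=(\pm1,x_0,\tau^+)$ have $\delta C=\pm e_1\otimes e_1$ and $\cH_t(b^\pm)=1+\frac12\langle P_te_1,e_1\rangle$. For $v$ as in \eqref{eq:vertex}, Khintchine's inequality \eqref{eq:khintchine} yields
\[
\E^1|\fp\eta_v|\ge\frac{\lambda c_0\vartheta}{9N}\,2^{-N}\sum_\ell|\langle\ell,v\rangle|\gtrsim\frac{\vartheta}{\sqrt N}\gtrsim\frac{\sqrt{\log N}}N.
\]
Lemma \ref{lem:spikes} completes the proof.
\end{proof}

\section{The Sharp Rates}\label{sec:main}

We now combine the two preceding sections. Recall $\rho_d$ from \eqref{eq:rho}.

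\begin{theorem}\label{thm:main}
Let $d\ge1$.
\begin{enumerate}[(i)]
\item Under Assumption \ref{ass} there is $c=c(d,K,T,\nu)$ such that, for every admissible control, almost every $t$ and all $n\ge1$,
\[
\E^0[\cE_n(t)]\le c\,\rho_d(n).
\]
\item There are $K_d,c_d>0$ with the following property. For every $n\ge1$ there is a problem with $T=3$ and finite $U$ which satisfies Assumption \ref{ass} with $K=K_d$ and $\nu=4$, and which has a unique optimal control. Along this control, almost surely,
\[
\cE_n(t)\ge c_d\,\rho_d(n)\qquad\text{for all }t\in(0,1].
\]
\item Statement (ii) holds with the lower bound $c_d/n$ for coefficients whose derivatives of each order in $(x,\mu)$ are bounded independently of $n$. There is also a single problem with such coefficients, countable $U$ and a unique optimal control, along which $\cE_n(t)\ge c_d/(n\log^4(n+1))$ for all $n\ge1$ and $t\in(0,1]$.
\end{enumerate}
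\end{theorem}

\begin{proof}
(i) Fix $(t,\omega^0)$. Let $(\lambda_j,\pi_j)$ be orthonormal eigenpairs of $\fP_t$ in $L^2(\cF^1_t;\R^d)$ with $|\lambda_j|=s_j(\fP_t)$, and put $m=\lfloor n/d\rfloor$. Since $|\delta C|\le2K$, formula \eqref{eq:V} gives, for all $b\in\cB_t$,
\begin{equation}\label{eq:reduced}
\Big|V_t(b)-\E^1[\cH_t(b)]-\frac12\sum_{j=1}^m\lambda_j\big|\E^1[(\delta C^b_t)^*\pi_j]\big|^2\Big|\le2K^2s_{m+1}(\fP_t).
\end{equation}
The approximation uses $\cH_t$ and $md\le n$ further one-particle Hamiltonians. As $n/d\le m+1\le n+1$, Proposition \ref{prop:upper} gives the claim.

(ii) For $d=1$, use Proposition \ref{prop:one} with $I=\{1,\dots,N\}$ and $m_i=1/N$. The other cases are Propositions \ref{prop:two} and \ref{prop:three}.

(iii) Let \eqref{eq:ex1} act on the first coordinate of $\R^d$. For the first statement take $m_i=1/N$. For the second take $I=\mathbb N$ and $m_i$ proportional to $1/(i\log^2(i+1))$.
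\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item By \eqref{eq:reduced}, the maximum principle of \cite{SS2} holds with $\fP$ replaced by the one-particle states $\pi_1,\dots,\pi_m$, up to a mean error of order $\rho_d(n)$. In the worst case, no other choice of Hamiltonians or of $\Phi$ improves the order of the error in \eqref{eq:reduced}.
\item For $d=1$, Proposition \ref{prop:upper} shows that $\fP_t$ is almost surely of trace class, with a mean trace norm bounded in terms of $K,T,\nu$. For $d\ge2$ there is no such bound. This follows from \eqref{eq:reduced} and part (ii), because $n\rho_d(n)\to\infty$.
\item The theorem concerns reductions to finitely many conditional averages. It does not rule out exact descriptions of $\fP$ of a different kind. We also leave open whether a non-degenerate $B$ improves the rates.
\end{enumerate}
\end{remark}

\section{A Simple Example}\label{sec:example}

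Theorem \ref{thm:main} limits simplifications of the expansion \eqref{eq:expansion}. One may instead try to strengthen the maximum principle, which tests only constant directions. Call a necessary condition for optimality \emph{complete} if it fails whenever some spike variation of length $\epsilon$ lowers the cost at order $\epsilon$. We show what a complete condition has to decide, already for $d=1$ and $U=\{0,1\}$.

Let $\Gamma$ be a symmetric $N\times N$ matrix and let $x_0$ be uniform on $\{1,\dots,N\}$. Let $\chi:\R\to[0,1]$ be smooth and $1$-periodic, equal to one near $\Z$, and zero at distance at least $1/4$ from $\Z$. Take $\phi\in C_c^\infty((-\frac12,\frac12))$ with $\phi(x)=x$ on $[-\frac14,\frac14]$, and put $\phi_i=\phi(\cdot-i)$. Set $A=B=f=0$ and
\[
C=u\chi(x),\qquad g(\mu)=\frac12\sum_{i,j}\Gamma_{ij}\int\phi_i\dd\mu\int\phi_j\dd\mu.
\]
Along $\alpha\equiv0$ the first two adjoint states vanish, and $\fP_t=\Gamma_{x_0\hat x_0}$. The maximum principle of \cite{SS2} therefore reads $\sum_{i,j}\Gamma_{ij}\ge0$. Recall that $\Gamma$ is \emph{copositive} if $z^*\Gamma z\ge0$ for all $z\in[0,\infty)^N$.

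\begin{proposition}
If $\Gamma$ is copositive, then $\alpha\equiv0$ is optimal. Otherwise there are $c>0$ and spike variations with $J(\alpha^\epsilon)-J(\alpha)=-c\epsilon+o(\epsilon)$.
\end{proposition}

\begin{proof}
Let $\beta$ be any control. The volatility vanishes at $x_0\pm\frac14$, so pathwise uniqueness gives $|X_t-x_0|\le\frac14$. By the stochastic Fubini theorem,
\[
\int\phi_i\dd\mu_T=\int_0^Tz^i_s\dd W^0_s,\qquad z^i_s:=\E^1\big[\mathbf 1_{\{x_0=i\}}\beta_s\chi(X_s)\big]\ge0.
\]
Hence $J(\beta)=\frac12\E\int_0^Tz_s^*\Gamma z_s\dd s$, which proves the first claim.

Otherwise choose $z\in[0,1/N]^N$ with $z^*\Gamma z<0$, and fix $t\in(0,T)$. Since $\cF^1_t$ is atomless, there is $b\in\cB_t$ with $\P^1(b=1,x_0=i)=z^i$ for all $i$. Use $b$ on $[t,t+\epsilon]$ and $0$ elsewhere. Then $z_s\to z$ boundedly as $s\downarrow t$, so the cost is $\frac\epsilon2z^*\Gamma z+o(\epsilon)$.
\end{proof}

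On this family, every complete necessary condition thus holds at $\alpha\equiv0$ exactly when $\Gamma$ is copositive. Deciding copositivity of a rational matrix is coNP-complete \cite{MK}. For $N\ge5$, the copositive cone is not the projection of the solution set of any linear matrix inequality \cite{BKT}. Consequently, no complete condition can be checked in time polynomial in the size of $\Gamma$, unless $\mathrm P=\mathrm{NP}$. For $N\ge5$, no complete condition can be written as a finite system of linear matrix inequalities in the values of the adjoint states, even with auxiliary variables.

\appendix

\section{Singular Values of Weighted Lipschitz Kernels}\label{app:kernel}

The following proof adapts the smoothing argument of \cite{BL} to Ky Fan norms. The kernel needs no regularity in its first variable, and the law of $X$ is arbitrary.

\begin{lemma}\label{lem:kernel}
Let $\varrho>1$. Let $X:\Omega^1\to\R^d$, $a,a',L:\Omega^1\to[0,\infty)$ and $S:\Omega^1\times\R^d\to\R^{d\times d}$ be measurable. Suppose that $S(\omega^1,\cdot)$ is bounded by $L(\omega^1)$ and $L(\omega^1)$-Lipschitz. If the norms on the right are finite, then
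\[
\big\|aS(\hat X)\hat a'\big\|_{(n)}\le c(d,\varrho)\,n\rho_d(n)\,\|aL\|\,\big\|(1+|X|)^\varrho a'\big\|.
\]
\end{lemma}

\begin{proof}
We treat the entries separately, so we may take $S$ scalar. Complexification does not change singular values.

First suppose that $a'$ vanishes outside $\{X\in[0,1]^d\}$. Extend $S$ from the unit cube by reflection to an $L$-Lipschitz function of period $2$ in each variable. Write its Fourier series as $\sum_{k\in\Z^d}S_ke^{\mathrm i\pi k\cdot y}$. Parseval's identity gives $\sum_k(1+|k|^2)|S_k|^2\le2L^2$.

Let $m=n^{1/d}$, and let $S^m$ be the convolution of $S$ with the centered Gaussian law of covariance $m^{-2}\mathrm{Id}$. Then $|S-S^m|\le\sqrt d\,L/m$. Comparison with the Hilbert--Schmidt norm gives
\[
\big\|a(S-S^m)(\hat X)\hat a'\big\|_{(n)}\le\sqrt d\,n^{1/2-1/d}\|aL\|\|a'\|.
\]
The Fourier series of $S^m$ writes the remaining kernel as a sum of rank-one kernels. Its trace norm is therefore at most
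\[
\sum_ke^{-\pi^2|k|^2/(2m^2)}\|aS_k\|\|a'\|
\le\sqrt2\,\|aL\|\|a'\|\Big(\sum_k\frac{e^{-\pi^2|k|^2/m^2}}{1+|k|^2}\Big)^{1/2}.
\]
The last sum is $O(1)$ for $d=1$, $O(\log(n+1))$ for $d=2$, and $O(m^{d-2})$ for $d\ge3$. Both parts are thus bounded by $c(d)\,n\rho_d(n)\|aL\|\|a'\|$.

In general, let $O_0=[-1,1]^d$ and $O_l=[-2^l,2^l]^d\setminus[-2^{l-1},2^{l-1}]^d$ for $l\ge1$. Apply the first case to $a'\mathbf 1_{\{X\in O_l\}}$ after rescaling $[-2^l,2^l]^d$ to the unit cube. This multiplies $L$ by $2^{l+1}$. The triangle inequality and
\[
\sum_{l\ge0}2^l\big\|a'\mathbf 1_{\{X\in O_l\}}\big\|\le2^\varrho\sum_{l\ge0}2^{l(1-\varrho)}\big\|(1+|X|)^\varrho a'\big\|
\]
give the claim.
\end{proof}

\section{Two Lemmas on Random Signs}\label{app:signs}

Here $\bE$ denotes expectation over independent uniform signs, and all implied constants are absolute. We use Khintchine's inequalities in the form
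\begin{equation}\label{eq:khintchine}
\bE|\langle\tau,v\rangle|\ge|v|/\sqrt3,\qquad\bE\langle\tau,v\rangle^4\le3|v|^4.
\end{equation}
The first lemma is a standard property of random sign matrices.

\begin{lemma}\label{lem:matrix}
For every $N$ there are $\tau^1,\dots,\tau^{400N}\in\{\pm1\}^N$ such that
\[
\frac1{400N}\sum_j|\langle\tau^j,v\rangle|\ge\frac{\sqrt N}4\qquad\text{for all }v\in[-1,1]^N\text{ with }|v|^2\ge N/2.
\]
\end{lemma}

\begin{proof}
Let $M=400N$ and choose the $\tau^j$ independently and uniformly. Symmetrization and the contraction principle for Rademacher averages \cite[Chapters 4 and 6]{LT}, in their one-sided forms, give
\[
\bE\sup_{v\in[-1,1]^N}\Big(\bE|\langle\tau,v\rangle|-\frac1M\sum_j|\langle\tau^j,v\rangle|\Big)
\le\frac2M\sum_{i=1}^N\bE\Big|\sum_j\tau^j_i\Big|\le\frac{2N}{\sqrt M}=\frac{\sqrt N}{10}.
\]
Take a realization for which the supremum is at most $\sqrt N/10$. The claim follows from \eqref{eq:khintchine} and $1/\sqrt6-1/10>1/4$.
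\end{proof}

The second lemma is a form of the matching lower bound of \cite{AKT}. The Lions derivative of $\mu\mapsto\int\psi\dd\mu$ is $\nabla\psi$, so we need the Lipschitz test function to be a component of a Lipschitz gradient field.

We use the following truncation theorem (\cite[Proposition A.2]{FJM}, based on \cite{Liu}). If $O\subset\R^2$ is a disc, $w\in W^{2,4}(O)$ and $\lambda>0$, then there is $w^\lambda\in W^{2,\infty}(O)$ with
\begin{equation}\label{eq:trunc}
\|w^\lambda\|_{W^{2,\infty}}\le c_O\lambda,\qquad|\{w^\lambda\ne w\}|\le c_O\lambda^{-4}\|w\|_{W^{2,4}}^4.
\end{equation}
The same holds on the torus $\R^2/\Z^2$. To see this, fix a smooth compactly supported function whose integer translates sum to one. Truncate on a disc containing its support, multiply by it, and periodize.

\begin{lemma}\label{lem:matching}
Let $m\ge2$, $N=m^2$, and $y_i=i/m$ for $i\in\{0,\dots,m-1\}^2$. There are a number $\vartheta\gtrsim\sqrt{\log N/N}$ and smooth $\Z^2$-periodic functions $\psi_\tau$, $\tau\in\{\pm1\}^N$, whose partial derivatives of orders $0,1,2$ are bounded by one, such that
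\[
\bE\,\psi_\tau=0\qquad\text{and}\qquad\bE[\tau_i\,\partial_1\psi_\tau(y_i)]=\vartheta\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
We work on the torus and put $\varsigma=\sqrt{\log N/N}$. Let $h$ equal $\tau_i$ on the cell $O_i=y_i+[0,1/m)^2$. Its Fourier coefficients satisfy
\[
\bE|h_k|^2=N\Big|\int_{O_0}e^{-2\pi\mathrm ik\cdot y}\dd y\Big|^2.
\]
This is at most $1/N$, and at least $(2/\pi)^4/N$ when $|k|_\infty\le m/2$.

Let $u$ be the mean-zero solution of $\Delta^2u=-\partial_1h$, and let $u_0$ be its projection onto the frequencies $0<|k|_\infty\le m/2$. The Fourier coefficients of $\Delta u$ have modulus $|k_1||h_k|/(2\pi|k|^2)$. In particular $\|\Delta(u-u_0)\|_{L^2}^2\le1/N$. Summing over the low frequencies, we get
\begin{equation}\label{eq:energy}
\bE\|\Delta u_0\|_{L^2}^2\gtrsim\varsigma^2,\qquad\bE\|\Delta u\|_{L^2}^2\lesssim\varsigma^2.
\end{equation}
Each derivative of $u_0$ of order at most two has the form $\kappa*h$, with a deterministic $\kappa$ satisfying $\|\kappa\|_{L^2}^2\lesssim\log N$. Its value at $y$ is a Rademacher sum with variance
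\[
\sum_i\Big(\int_{O_i}\kappa(y-x)\dd x\Big)^2\le\frac{\|\kappa\|_{L^2}^2}N\lesssim\varsigma^2.
\]
By \eqref{eq:khintchine}, it follows that $\bE\|u_0\|_{W^{2,4}}^4\lesssim\varsigma^4$.

Apply \eqref{eq:trunc} to $u_0$ at the level $\Lambda\varsigma$, where $\Lambda\ge1$. This gives $\varphi_\tau$ with $\|\varphi_\tau\|_{W^{2,\infty}}\lesssim\Lambda\varsigma$, and the set $Z=\{\varphi_\tau\ne u_0\}$ satisfies $\bE|Z|\lesssim\Lambda^{-4}$. Outside $Z$, the Laplacians of the two functions agree almost everywhere. Therefore
\[
\bE\|\Delta(\varphi_\tau-u_0)\|_{L^2}^2\lesssim\Lambda^2\varsigma^2\,\bE|Z|+\varsigma^2(\bE|Z|)^{1/2}\lesssim\varsigma^2\Lambda^{-2}.
\]
Together with \eqref{eq:energy}, this yields, for a large absolute $\Lambda$,
\[
\bE\int h\,\partial_1\varphi_\tau\dd y=\bE\int\Delta u\,\Delta\varphi_\tau\dd y\ge\bE\|\Delta u_0\|_{L^2}^2-c\,\varsigma^2/\Lambda\gtrsim\varsigma^2.
\]
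Divide $\varphi_\tau$ by a suitable multiple of $\varsigma$ and mollify slightly. We obtain smooth functions, still called $\varphi_\tau$, with the required derivative bounds and with $\bE\int h\,\partial_1\varphi_\tau\dd y\gtrsim\varsigma$.

Three averaging steps finish the proof, and each preserves the derivative bounds. First, replace $\varphi_\tau$ by $N\int_{O_0}\varphi_\tau(\cdot+x)\dd x$. This gives
\[
\vartheta:=\frac1N\sum_i\bE[\tau_i\,\partial_1\varphi_\tau(y_i)]\gtrsim\varsigma.
\]
Second, replace $\varphi_\tau$ by $\frac12(\varphi_\tau-\varphi_{-\tau})$. This keeps $\vartheta$ and makes $\bE\varphi_\tau=0$. Third, with indices taken modulo $m$, set $\psi_\tau(y)=\frac1N\sum_j\varphi_{\tau_{\cdot+j}}(y-y_j)$. The law of $\tau$ is invariant under shifts, so $\bE\psi_\tau=0$ and $\bE[\tau_i\,\partial_1\psi_\tau(y_i)]=\vartheta$ for every $i$.
\end{proof}

\end{document}
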